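# Large-Step Adagrad in Nonnegative Linear Regression and Spike Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear system has many solutions, the optimizer decides which one is returned. We ask which solution Adagrad returns when its step size is very large. We consider full-batch diagonal Adagrad, started at zero, with an undamped first step. First we prove that for a nonnegative data matrix $A$ of full row rank and positive labels, its output tends, as the step size grows, to the solution minimizing $\sum_j (A^\top A\mathbf 1)_jx_j^2$. We also determine, for almost all signed data, whether the iterates after the first stay bounded in this limit.

We then study noiseless interpolation of a smooth positive function on the circle, from $n$ random points, by $d$ random spikes. We assume that $d$ exceeds a large power of $n$ and that the step size exceeds an explicit threshold. For uniformly distributed spike widths, Adagrad's $L^2$ error is asymptotic to an explicit constant over $n$, while that of gradient descent is at least of order $\min\{1,(\log d)/n\}$. For power-law widths that favour narrow spikes, Adagrad is still consistent, while at sufficiently large polynomial $d$ the gradient descent predictor tends to zero.

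# Chapter 1: Introduction

An over-parameterized model can fit its training data in many ways, and these fits can behave very differently on new data. To predict how an optimizer generalizes, one has to know which fit it selects. In linear regression, gradient descent (GD) started at zero selects the minimum $\ell_2$-norm solution. Much less is known for Adagrad [4].

Rambidis [14] observed that Adagrad with small steps selects diffuse solutions, and tested their value by interpolating a line with random spike functions. That experiment had two puzzling outcomes. Adagrad often beat even the minimum $\ell_\infty$-norm solution, and its error often changed little when the step size was multiplied by ten or a hundred.

The steps in that experiment are in fact not small. The data matrix is nonnegative with row sums near $2000$, and the labels lie in $[0,1]$. Even with $\eta=0.001$, the first iterate predicts about $2$ and overshoots. This suggests a question: *what does Adagrad return as its step size tends to infinity, and how well does that solution generalize?*

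On nonnegative data with positive labels, the first step goes to $\eta\mathbf 1$ and the second comes almost exactly back to zero. The large gradient seen at $\eta\mathbf 1$ stays in the accumulator and cancels $\eta$ from the later updates. Adagrad then behaves like GD with the fixed preconditioner $\operatorname{diag}(A^\top A\mathbf 1)^{-1}$.

Most of our work goes into the generalization of the resulting solution. In a periodic version of the spike model, with enough spikes and large enough steps, we show that its leading error comes entirely from the spikes that contain no training point.

## 1.1 Outline

Chapter 2 discusses earlier work and Chapter 3 fixes notation. Chapter 4 identifies the large-step limit (Theorems 4.2.1 and 4.2.2) and proves a converse (Theorem 4.3.1). Chapter 5 computes Adagrad's interpolation error (Theorem 5.3.2) and bounds that of GD from below (Theorem 5.4.1). Chapter 6 compares the formula with the tables in [14], and Chapter 7 concludes.

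# Chapter 2: Related Works

**Implicit Bias of Adagrad**

The closest result is that of Wilson et al. [19]. If $A\operatorname{sign}(A^\top b)$ is a multiple of $b$, then Adagrad's solution is a multiple of $\operatorname{sign}(A^\top b)$. For $n\ge2$ this hypothesis holds on a set of measure zero. Our formula holds on an open set of data, in the limit of large steps.

Traoré and Pauwels [16] prove that Adagrad's iterates converge on smooth convex problems, and Rambidis [14] treats underdetermined least squares. Neither identifies the limit. Vaswani et al. [17] show that full-matrix Adagrad finds the minimum $\ell_2$-norm solution, and note that the diagonal version need not. Shah et al. [15] bound the component outside the row space under decay assumptions on the preconditioner. For memoryless nonlinear preconditioners, Ghane et al. [6] show that the limit can depend on the step size, and bound its distance from the GD solution.

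For separable classification, Gunasekar et al. [8] show that Adagrad's bias depends on the initial conditions. Qian and Qian [13] describe it in terms of the limiting preconditioner, which itself depends on the trajectory. In our setting the preconditioner is explicit.

**Diagonal Majorizers**

The matrix $\operatorname{diag}(A^\top A\mathbf 1)$ is familiar in tomography from the separable surrogates of De Pierro [3] and of Erdoğan and Fessler [5]. Fact 3.1.2 below is their majorization inequality, which also appears in Lee and Seung [10]. To our knowledge, it has not been observed that Adagrad constructs this matrix by itself.

**Interpolation with Random Features**

Celentano et al. [2] show that polynomially many random features approximate infinite-width minimum-norm interpolators. We also pass through infinite width, although our norm depends on the sample and our features have infinite variance.

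Lemma 5.2.1 is a weighted relative of the inequalities for functions with scattered zeros of Narcowich et al. [11]. The idea that a spiky part of a kernel acts as a ridge penalty [1, 9] underlies our bound for GD. The notion of missing mass goes back to Good [7].

# Chapter 3: Background

## 3.1 Adagrad and Weighted Least Squares

Let $A\in\mathbb R^{n\times d}$ have full row rank and columns $A_j$, and let $b\in\mathbb R^n$. Write $u_k=Ax_k-b$ and $g_k=A^\top u_k$. We use the update of [14]:
$$x_0=0,\qquad x_{k+1}(j)=x_k(j)-\frac{\eta\,g_k(j)}{\sqrt{\sum_{\tau=0}^kg_\tau(j)^2+k\epsilon}},\qquad \epsilon\ge0. \tag{3.1}$$
For $\epsilon=0$ this is ordinary diagonal Adagrad. Our results rely on the damping term vanishing at $k=0$.

With the convention $0/0=0$, the coordinate of a zero column stays at zero, so we delete such columns. We write $x_\infty$ for the limit of (3.1). The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $L^2$ norm, and $\|x\|_Q^2=x^\top Qx$.

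**Definition 3.1.1 (Rebounding Data).** Suppose that $z=A^\top b$ has no zero entry, and set
$$s=\operatorname{sign}(z),\qquad q_j=s_j(A^\top As)_j,\qquad Q=\operatorname{diag}(q).$$
We call $(A,b)$ *rebounding* if $A^\top A\prec2Q$.

This condition is open and forces $q>0$. Whenever $q>0$, we define
$$H=AQ^{-1}A^\top,\qquad x^\sharp=Q^{-1}A^\top H^{-1}b=\arg\min\{\|x\|_Q:Ax=b\}. \tag{3.2}$$
The data are then rebounding exactly when $H\prec2I$.

**Fact 3.1.2.** *Let $A\ge0$ and $b>0$ entrywise, and let $m$ be the smallest row sum of $A$. Then $s=\mathbf 1$, $q_j\ge m\|A_j\|_1>0$, and $A^\top A\preceq Q$. In particular, $H\preceq I$ and the data are rebounding.*

Indeed, $q_j=\sum_iA_{ij}(A\mathbf 1)_i$, and $x^\top(Q-A^\top A)x=\frac12\sum_{j,l}(A^\top A)_{jl}(x_j-x_l)^2$.

## 3.2 Two Facts from Probability

**Fact 3.2.1** (von Bahr and Esseen [18]). *For independent centred variables $X_j$ and $1\le p\le2$, we have $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$.*

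**Fact 3.2.2** (see Pyke [12]). *The $n+1$ spacings of $n$ independent uniform points in $[0,1]$ have the joint law of $(E_i/\sum_lE_l)_{i\le n+1}$, where the $E_i$ are independent standard exponentials.*

# Chapter 4: Algorithmic Behaviour of Adagrad at Large Step Sizes

## 4.1 The First Two Steps

Replacing $A_j$ by $s_jA_j$ multiplies $x_k(j)$ and $x^\sharp(j)$ by $s_j$, and leaves $q$ and $H$ unchanged. We may therefore assume that $s=\mathbf 1$.

**Lemma 4.1.1.** *Suppose that $s=\mathbf 1$ and $q>0$. Put $t_j=z_j/(\eta q_j)$ and $e_j=\sqrt\epsilon/(\eta q_j)$, and assume that all $t_j\le1/2$. Then*
$$x_1=\eta\mathbf 1,\qquad 0\le x_2(j)\le2\eta(t_j^2+e_j^2).$$
*For $k\ge1$ we have $x_{k+1}=x_k-(QP_k)^{-1}g_k$, where $P_k=\operatorname{diag}(p_k)$ and*
$$p_k(j)=\Big[t_j^2+(1-t_j)^2+ke_j^2+\sum_{\tau=2}^k\frac{g_\tau(j)^2}{\eta^2q_j^2}\Big]^{1/2}. \tag{4.1}$$

*Proof.* Since $g_0=-z$, we get $x_1=\eta\mathbf 1$ and $g_1(j)=\eta q_j(1-t_j)$. Substituting into (3.1) gives (4.1). With $y=(t_j^2+e_j^2)/(1-t_j)^2$, the second iterate is
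$$x_2(j)=\eta\big(1-(1+y)^{-1/2}\big)\in[0,\eta y/2].\qquad\square$$

The residuals thus satisfy $u_{k+1}=(I-H_k)u_k$, where $H_k=A(QP_k)^{-1}A^\top$. It remains to show that $P_k$ stays near $I$ until the residual is negligible.

## 4.2 Adagrad Selects a Weighted Minimum-Norm Solution

**Theorem 4.2.1.** *Let $(A,b)$ be rebounding, and define*
$$\sigma=\min\{\lambda_{\min}(H),\,2-\lambda_{\max}(H)\},\qquad M=\max_j\frac{\|A_j\|}{q_j},$$
$$\kappa=\max\{1/\sigma,\;M\|As\|\},\qquad B=M\|b\|+\frac{\sqrt\epsilon}{\min_jq_j}.$$
*If $\eta\ge4\kappa B$, then Adagrad converges and, for an absolute constant $C$,*
$$\sup_{k\ge2}\|x_k\|_\infty\le C\kappa B,\qquad \|x_\infty-x^\sharp\|_\infty\le\frac{C\kappa^{7/2}B^2}{\eta}.$$

*Proof.* Note that $\sigma\le1$. Let $\delta=B/\eta$, so that $t_j+e_j\le\delta\le1/(4\kappa)\le\sigma/4$. Since $A^\top A\preceq2Q$ and $\sum_jq_j=\|As\|^2$, all vectors $v$ and $\xi$ satisfy
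$$\|Q^{-1}A^\top v\|_\infty\le M\|v\|,\qquad M\|A\xi\|\le\sqrt2\,\kappa\|\xi\|_\infty. \tag{4.2}$$
Lemma 4.1.1 gives $\|x_2\|_\infty\le2B\delta$, and hence $M\|u_2\|\le2B$.

By (4.1), $p_k\ge1-\delta$, so
$$0\preceq H_k\preceq\frac{2-\sigma}{1-\delta}I\preceq\Big(2-\frac\sigma2\Big)I.$$
The residual norms therefore do not increase, and $|g_k(j)|/q_j\le2B$ for $k\ge2$. Returning to (4.1), we obtain
$$p_k(j)^2\le1+5k\delta^2\le1+k\sigma,\qquad |1-1/p_k(j)|\le3\delta\sqrt k. \tag{4.3}$$
Thus $H_k\succeq\sigma(1+k\sigma)^{-1/2}I$, and for $k\ge2$,
$$M\|u_k\|\le2B\exp\Big(-\frac{(k-2)\sigma}{2\sqrt{1+k\sigma}}\Big)\le CBe^{-\sqrt{k\sigma}/2}.$$
Summing gives
$$\sum_{k\ge2}M\|u_k\|\le CB/\sigma,\qquad\sum_{k\ge2}\sqrt k\,M\|u_k\|\le CB\sigma^{-3/2}. \tag{4.4}$$
As $\|x_{k+1}-x_k\|_\infty\le2M\|u_k\|$, the iterates converge to a solution and obey the first bound.

Now write $x_\infty=Q^{-1}A^\top v+\xi$, where
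$$v=-\sum_{k\ge2}u_k,\qquad \xi=x_2+\sum_{k\ge2}(I-P_k^{-1})Q^{-1}g_k.$$
By (4.3) and (4.4), $\|\xi\|_\infty\le C\kappa^{3/2}B\delta$. The equation $Ax_\infty=b$ gives $v=H^{-1}(b-A\xi)$, so
$$x_\infty-x^\sharp=\xi-Q^{-1}A^\top H^{-1}A\xi.$$
By (4.2), this has $\ell_\infty$-norm at most $(1+\sqrt2\kappa^2)\|\xi\|_\infty$. $\square$

In particular, $x_\infty\to x^\sharp$ as $\eta\to\infty$. The threshold above depends on the conditioning of $H$. For nonnegative data and $\epsilon=0$, this dependence disappears if we measure distance in the $Q$-norm.

**Theorem 4.2.2.** *Let $A\ge0$, $b>0$ and $\epsilon=0$. Let $m$ be the smallest row sum of $A$, and let $R=\|x^\sharp\|_Q$. If $\eta\ge5R/m$, then Adagrad converges and*
$$\|x_\infty-x^\sharp\|_Q\le\frac{19R^2}{m\eta}.$$

*Proof.* Put $\delta=R/(m\eta)\le1/5$. Fact 3.1.2 gives $\|b\|\le R$, $t_j\le\delta$ and $|g_k(j)|/q_j\le\|u_k\|/m$. By Lemma 4.1.1, $0\le x_2\le2\delta Q^{-1}z$. Since $\|Q^{-1}z\|_Q^2=b^\top Hb\le R^2$, we get $\|x_2\|_Q\le2\delta R$.

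By (4.1), $1-\delta\le p_1\le1$, and for $k\ge2$,
$$0\le p_k(j)-p_{k-1}(j)\le\|u_k\|^2/(m\eta)^2,\qquad H_k\preceq\tfrac54I.$$
Let $D_k=QP_k$ and $V_k=\|x_k-x^\sharp\|_{D_{k-1}}^2$. Expanding one step gives
$$V_{k+1}=\|x_k-x^\sharp\|_{D_k}^2-2\|u_k\|^2+u_k^\top H_ku_k\le V_k-\Big(\frac34-\frac{5V_k}{4(m\eta)^2}\Big)\|u_k\|^2.$$
Since $V_2\le4R^2$, induction yields $V_{k+1}\le V_k-\frac12\|u_k\|^2$. Hence
$$\sup_{k\ge2}\|x_k\|_Q\le4R,\qquad\sum_{k\ge2}\|u_k\|^2\le8R^2,\qquad\sum_{k\ge2}\|P_k-P_{k-1}\|\le8\delta^2.$$
So $P_k$ has a limit $P_\infty$ with $\|P_\infty-I\|\le\delta+8\delta^2$. The spectra of the $H_k$ lie in a compact subset of $(0,2)$, so $u_k\to0$ geometrically and $x_k$ converges.

Let $v=x_\infty-x^\sharp\in\ker A$. Then $v^\top Qx^\sharp=0$ and $v^\top D_k(x_{k+1}-x_k)=0$. Summation by parts gives
$$v^\top QP_\infty x_\infty=v^\top D_1x_2+\sum_{k\ge2}v^\top(D_k-D_{k-1})x_k.$$
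Therefore
$$\|v\|_Q^2=v^\top Qx_\infty\le\|v\|_Q\,R\,\big[4(\delta+8\delta^2)+2\delta+32\delta^2\big]\le19\delta R\|v\|_Q.\qquad\square$$

## 4.3 Bounded Trajectories Require Rebounding Data

**Theorem 4.3.1.** *Fix $n\le d$ and $\epsilon\ge0$. For Lebesgue-almost every $(A,b)$, the quantity $\sup_{k\ge2}\|x_k\|$ stays bounded as $\eta\to\infty$ if and only if $(A,b)$ is rebounding.*

*Proof.* Theorem 4.2.1 gives sufficiency. For necessity we first discard a null set. For each fixed sign vector $s$, the functions $q_j$ and $\det(2Q-A^\top A)$ are polynomials in $A$. They are not identically zero, by Fact 3.1.2 after a change of column signs. For fixed $A$ and $s$, the matrix $H$ does not depend on $b$. We may thus assume that $z$ and $q$ have no zero entries. When $q>0$, we may also assume that $2$ is not an eigenvalue of $H$ and that $b$ is not orthogonal to its top eigenspace.

Suppose that the data are not rebounding. If some $q_j<0$, then (3.1) gives $x_2(j)/\eta\to2s_j$. Otherwise $\lambda_{\max}(H)>2$. By Lemma 4.1.1 and induction on $k$, as $\eta\to\infty$ we have $x_2\to0$, $P_k\to I$ and
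$$u_k\to-(I-H)^{k-2}b$$
for each fixed $k\ge2$. These limits are unbounded in $k$. $\square$

# Chapter 5: A Case for Large Steps: Interpolation

## 5.1 The Setting of Study

We place the spike model of [14, Section 6.2] on the circle $\mathbb T=\mathbb R/\mathbb Z$, which removes boundary effects. Fix $\rho\in(0,1/4]$ and $\gamma\in(0,1]$. A spike $\theta=(\zeta,\alpha)$ defines the function
$$\phi_\theta(r)=\frac{(\alpha-|r-\zeta|)_+}{\alpha^2},$$
which has integral one. Under the law $\mu$, the centre $\zeta$ is uniform and the width $\alpha$ is independent of it, with
$$\mathbb P(\alpha\le t)=(t/\rho)^\gamma,\qquad0\le t\le\rho.$$
The widths in [14] correspond to $\gamma=1$ and $\rho=0.1$.

Fix a positive $f\in C^\infty(\mathbb T)$. Draw uniform points $r_1,\dots,r_n$ and spikes $\theta_1,\dots,\theta_d\sim\mu$, all independent, and set
$$A_{ij}=\phi_{\theta_j}(r_i),\qquad b_i=f(r_i),\qquad F_x=\sum_jx_j\phi_{\theta_j}.$$
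The parameters $d,\eta,\epsilon$ may depend on $n$. Constants $c,C>0$ depend only on $f,\rho,\gamma$. We take $n$ large, and "with high probability" means with probability tending to one.

Define the operators
$$Sv(\theta)=\int\phi_\theta v\,dr,\qquad Tw(r)=\int\phi_\theta(r)w(\theta)\,d\mu,\qquad K=TS.$$
By Jensen's inequality, $T$ is a contraction from $L^2(\mu)$ to $L^2(\mathbb T)$. The operator $K$ fixes constants, and its Fourier multiplier at frequency $k\ne0$ is
$$\mathbb E\Big(\frac{\sin\pi k\alpha}{\pi k\alpha}\Big)^4\ge\Big(\frac2\pi\Big)^4\,\mathbb P\Big(\alpha\le\frac1{2|k|}\Big)\ge\frac c{|k|}.$$
Hence $K^{-1}$ is bounded from the Sobolev space $W^{2,2}$ to $W^{1,2}$, and the function $\lambda:=K^{-1}f$ is smooth.

Put $L=\log n$, $h=2L/n$ and $\Delta=L/\sqrt n$, and let $\nu_n$ be the empirical measure of the $r_i$. Union bounds and Kolmogorov's theorem show that the following hold with high probability:

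- Every gap between consecutive points has length in $[n^{-3},h]$.
- Every arc $I$ satisfies $\big|\nu_n(I)-|I|\big|\le\Delta$.

We work on this event from now on. Integration by parts then gives
$$\Big|\int v\,d\nu_n-\int v\,dr\Big|\le\Delta\int|v'|\,dr \tag{5.1}$$
for absolutely continuous $v$.

**Definition 5.1.1 (Missing Mass).** A spike is *seen* if $\phi_\theta(r_i)>0$ for some $i$. The *missing mass* is the function $U_n=T\mathbf 1_{\rm unseen}$.

Its size is described by
$$\psi_\gamma(t)=\int_0^{1/2}\!\!\int_\alpha^{1-\alpha}\phi_{(\zeta,\alpha)}(t)\,d\zeta\;\gamma\alpha^{\gamma-1}d\alpha,\qquad c_\gamma=\Big[\Gamma(2+2\gamma)\int_0^1\psi_\gamma^2\Big]^{1/2}.$$

**Lemma 5.1.2.** *For continuous $v$, we have $(\rho n)^\gamma\|vU_n\|\to c_\gamma\|v\|$ in probability. Moreover,*
$$c_1^2=\tfrac{34}3\log2-8\log^22-\tfrac{32}9,\qquad c_1\approx0.676.$$

*Proof.* An unseen spike is supported in one gap. On a gap $[a,a+\ell]$, rescaling gives $U_n(a+\ell t)=(\ell/\rho)^\gamma\psi_\gamma(t)$. Let $r_{(i)}$ be the ordered points and $\ell_i$ the gaps that follow them. Then
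$$(\rho n)^{2\gamma}\|vU_n\|^2=\Big(\int_0^1\psi_\gamma^2\Big)\frac1n\sum_i\big(v(r_{(i)})^2+o(1)\big)(n\ell_i)^{1+2\gamma},$$
where the $o(1)$ is uniform in $i$. The gap containing $0$ contributes $o(1)$, and $|r_{(i)}-i/n|\le\Delta$. Fact 3.2.2 and Chebyshev's inequality give the limit, since $\mathbb EE_1^{1+2\gamma}=\Gamma(2+2\gamma)$.

For $\gamma=1$, describe a spike by the distances $y,y'$ from $t$ to its endpoints. For $t\le1/2$,
$$\psi_1(t)=2\int_0^t\!\!\int_0^{1-t}\frac{\min(y,y')}{(y+y')^2}\,dy'dy=2\big[(\log2-1)t-(1-t)\log(1-t)\big].$$
By symmetry $c_1^2=12\int_0^{1/2}\psi_1^2$, which evaluates to the stated number. $\square$

## 5.2 A Simpler Scenario: Infinitely Many Spikes

As $d\to\infty$, the weights $q_j$ become proportional to $\omega(\theta_j)$, where
$$\omega(\theta)=\frac1n\sum_i\phi_\theta(r_i).$$
Let $\langle\cdot,\cdot\rangle_\omega$ be the inner product of $L^2(\omega\,d\mu)$. Put $\pi_i(\theta)=\phi_\theta(r_i)/(n\omega(\theta))$ for seen spikes, and $\pi_i(\theta)=0$ otherwise. The $\pi_i$ sum to one on the seen spikes, and
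$$Tw(r_i)=n\langle\pi_i,w\rangle_\omega. \tag{5.2}$$

The Gram matrix $G_{il}=n\langle\pi_i,\pi_l\rangle_\omega$ has row sums one. A spike with $\alpha\le n^{-3}/2$ contains at most one sample point, and such spikes contribute $\mathbb P(\alpha\le n^{-3}/2)\,I$ to $G$. Hence
$$G\succeq n^{-3}I. \tag{5.3}$$
The infinite-width counterpart of $x^\sharp$ is
$$w_n=\sum_i(G^{-1}b)_i\,\pi_i.$$
It satisfies $Tw_n(r_i)=b_i$ and $\|w_n\|_\infty\le Cn^{7/2}$.

We need two lemmas. The first bounds a function that vanishes at the sample points. The difficulty is that $\omega$ is tiny on spikes that barely touch the sample.

**Lemma 5.2.1.** *Let $w$ be bounded and vanish on the unseen spikes. If $Tw(r_i)=0$ for all $i$, then*
$$\|Tw\|\le CL^2n^{-\gamma/2}\|w\|_\omega+Cn^{-10}\|w\|_\infty.$$

*Proof.* Let $w_1=w\mathbf 1_{\alpha\ge2h}$ and $w_2=w-w_1$. If $\bar r$ is the sample point nearest to $r$, then
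$$Tw(r)=\big[Tw_1(r)-Tw_1(\bar r)\big]-Tw_2(\bar r)+Tw_2(r).$$
We bound the three terms in $L^2(dr)$.

*First term.* If $\alpha\ge2h$, at least $\alpha/(2h)$ sample points lie within $\alpha/2$ of $\zeta$. Each has $\phi_\theta(r_i)\ge1/(2\alpha)$, so $\omega(\theta)\ge1/(4nh)$. Also,
$$|\phi_\theta(r)-\phi_\theta(\bar r)|\le h\alpha^{-2}\mathbf 1_{|r-\zeta|\le2\alpha}.$$
Apply Young's convolution inequality for each $\alpha$, and then Cauchy–Schwarz in $\alpha$. The first term has norm at most
$$4h\big(\mathbb E[\alpha^{-2}\mathbf 1_{\alpha\ge2h}]\big)^{1/2}\|w_1\|_{L^2(\mu)}\le C(nh^{1+\gamma})^{1/2}\|w\|_\omega.$$

*Second term.* The set where $\bar r=r_i$ has length at most $h$. By Cauchy–Schwarz, the squared norm is at most
$$h\sum_iTw_2(r_i)^2\le h\,\mathbb P(\alpha<2h)\sum_i\int\phi_\theta(r_i)w^2d\mu\le Cnh^{1+\gamma}\|w\|_\omega^2.$$

*Third term.* Let $D(\zeta)$ be the distance from $\zeta$ to the sample, and let $\tau=n^{-20/\gamma}$. The set $\{0<\alpha-D(\zeta)<\tau\}$ has measure at most $(\tau/\rho)^\gamma$, by concavity of $t^\gamma$. Since $T$ is a contraction, this set contributes at most $Cn^{-10}\|w\|_\infty$.

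What remains is $\Omega=\{D(\zeta)+\tau\le\alpha<2h\}$. Put $J(r)=\int_\Omega\phi_\theta(r)^2\omega^{-1}d\mu$. Then
$$T(w\mathbf 1_\Omega)(r)^2\le J(r)\int_{|\zeta-r|\le2h}\omega w^2d\mu,$$
so $\|T(w\mathbf 1_\Omega)\|^2\le\|w\|_\omega^2\sup_I\int_IJ$, where $I$ ranges over arcs of length $4h$.

The spikes contributing to $\int_IJ$ have centres in an arc of length $8h$. Using $\|\phi_\theta\|^2\le1/\alpha$ and $\omega\ge(\alpha-D(\zeta))/(n\alpha^2)$, we get
$$\int_IJ\le8h\sup_{0\le D\le2h-\tau}\int_{D+\tau}^{2h}\frac{Cn\alpha^\gamma}{\alpha-D}\,d\alpha\le Cnh^{1+\gamma}L.$$
Substituting $h=2L/n$ in the three bounds proves the lemma. $\square$

The second lemma compares $Sv$ with its empirical version $S_nv=\sum_iv(r_i)\pi_i$.

**Lemma 5.2.2.** *For $v\in W^{1,2}$ we have $\|S_nv-Sv\|_\omega\le9\Delta\|v'\|$. If $v$ is Lipschitz, then on every seen spike,*
$$|S_nv-Sv|\le12\Delta\|v'\|_\infty,\qquad\omega\,|S_nv-Sv|^2\le72\Delta^2\|v'\|_\infty^2.$$

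*Proof.* Fix a seen spike. Let $E=|S_nv(\theta)-Sv(\theta)|$, and let $V$ be the integral of $|v'|$ over its support. Both $S_nv(\theta)$ and $Sv(\theta)$ are averages of $v$ over that support, so $E\le V$.

The function $\phi_\theta\cdot(v-Sv(\theta))$ has integral zero and total variation at most $3V/\alpha$. Thus (5.1) gives $\omega E\le3\Delta V/\alpha$. Applied to $\phi_\theta$, it also gives $|\omega-1|\le2\Delta/\alpha$.

If $\alpha\ge4\Delta$, then $\omega\ge1/2$, so $E\le6\Delta V/\alpha$. If $\alpha<4\Delta$, the same bound follows from $E\le V$. In both cases $\omega E^2\le18\Delta^2V^2/\alpha^2$. The claims follow from $V\le2\alpha\|v'\|_\infty$ and $\int V^2d\zeta\le4\alpha^2\|v'\|^2$. $\square$

Comparing $w_n$ directly with $S\lambda$ would leave a remainder of order $n^{-(1+\gamma)/2}$, up to logarithms. For $\gamma=1$ this would hide the missing mass. We gain a power of $n$ by moving the sampling error on the wide spikes into the comparison function.

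**Lemma 5.2.3.** *We have $n^\gamma\|Tw_n-f+\lambda U_n\|\to0$ in probability.*

*Proof.* Let $\alpha_0=n^{-1/6}$. All spikes with $\alpha\ge\alpha_0$ are seen. Define
$$e=(S_n\lambda-S\lambda)\mathbf 1_{\alpha\ge\alpha_0},\qquad v=K^{-1}Te,\qquad w^\circ=S\lambda+e-Sv.$$
Then $Tw^\circ=f$ exactly. Lemma 5.2.2 gives $|e|\le C\Delta$. The second derivative of $\phi_\theta$ is a measure of total variation $4/\alpha^2$, so $\|Te\|_{W^{2,2}}\le C\Delta\alpha_0^{-2}$. Hence
$$\|v\|_\infty+\|v'\|\le CLn^{-1/6}. \tag{5.4}$$

Let $w=w_n-w^\circ\mathbf 1_{\rm seen}$. Then $Tw(r_i)=0$ for all $i$. By (5.2), $w_n$ is the $\omega$-orthogonal projection of $w^\circ$ onto the span of the $\pi_i$. That span contains $S_n(\lambda-v)$, and on seen spikes
$$w^\circ-S_n(\lambda-v)=(S\lambda-S_n\lambda)\mathbf 1_{\alpha<\alpha_0}+(S_nv-Sv).$$
Lemma 5.2.2 and (5.4) therefore give
$$\|w\|_\omega\le C\Delta\alpha_0^{\gamma/2}+C\Delta Ln^{-1/6}\le CL^2n^{-1/2-\gamma/12}.$$
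As $\|w\|_\infty\le Cn^{7/2}$ and $\gamma\le1$, Lemma 5.2.1 yields
$$\|Tw\|\le CL^4n^{-(1+\gamma)/2-\gamma/12}+Cn^{-6}=o(n^{-\gamma}).$$

Finally, $Tw_n-f=Tw-T(w^\circ\mathbf 1_{\rm unseen})$. An unseen spike has $\alpha\le h/2$ and $e(\theta)=0$. On its support,
$$|w^\circ(\theta)-\lambda(r)|\le Ch+\|v\|_\infty=o(1).$$
So $T(w^\circ\mathbf 1_{\rm unseen})=(\lambda+o(1))U_n$ uniformly. By Lemma 5.1.2, $n^\gamma\|U_n\|$ is bounded in probability, and the claim follows. $\square$

## 5.3 Adagrad's Error Is Given by the Missing Mass

We now return to finitely many spikes. The exponents in this section have not been optimized.

**Lemma 5.3.1.** *Let $d\ge n^{32/\gamma}$. With high probability, the row sums of $A$ lie in $[d/2,2d]$, and*
$$H\succeq\tfrac12n^{-3}I,\qquad\Big\|\sum_{j\ {\rm seen}}\phi_{\theta_j}\Big\|\le2d,\qquad\|F_{x^\sharp}-Tw_n\|\le Cn^{-3/2}.$$
*In particular, $A$ has full row rank.*

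*Proof.* Condition on the sample. For $p=1+\gamma/2$ we have $\mathbb E\phi_\theta(r)^p\le\mathbb E\alpha^{-\gamma/2}<\infty$. Since $(p-1)/p\ge\gamma/3$, Fact 3.2.1 gives, for every fixed bounded $w$,
$$\mathbb E\Big|\frac1d\sum_jw(\theta_j)\phi_{\theta_j}(r_i)-Tw(r_i)\Big|\le C\|w\|_\infty d^{-\gamma/3}. \tag{5.5}$$

Define the functions
$$k_l=T\pi_l,\qquad\tilde k_l=\frac1d\sum_j\pi_l(\theta_j)\phi_{\theta_j},\qquad\hat k_l=\sum_{j\ {\rm seen}}\frac{A_{lj}}{q_j}\phi_{\theta_j}.$$
Then $k_l(r_i)=G_{il}$ and $\hat k_l(r_i)=H_{il}$. Also,
$$\mathbb E\|\tilde k_l-k_l\|^2\le\frac1d\,\mathbb E\big[\alpha^{-1}\mathbf 1_{|\zeta-r_l|<\alpha}\big]=\frac2d.$$
Let $\xi=n^{-8}$, so that $n^2d^{-\gamma/3}=o(\xi)$. By Markov's inequality, with high probability,
$$\sum_{i,l}|\tilde k_l(r_i)-G_{il}|+\sum_l\|\tilde k_l-k_l\|\le\xi.$$

We have $\sum_l\tilde k_l=d^{-1}\sum_{j\ {\rm seen}}\phi_{\theta_j}$ and $0\le\sum_lk_l\le1$. This gives $\|\sum_l\tilde k_l\|\le2$. Evaluating at $r_i$, and using that $G$ has row sums one, gives $|(A\mathbf 1)_i/d-1|\le\xi$.

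It follows that $q_j$ is within a factor $1\pm\xi$ of $d\sum_iA_{ij}$, so $|\hat k_l-\tilde k_l|\le2\xi\tilde k_l$ pointwise. Hence $\|\hat k_l-k_l\|\le5\xi$, and the symmetric matrix $H-G$ has absolute row sums at most $4\xi$. By (5.3),
$$H\succeq\tfrac12n^{-3}I,\qquad\|H^{-1}b\|\le Cn^{7/2},\qquad\|H^{-1}b-G^{-1}b\|\le Cn^{13/2}\xi.$$
Finally,
$$F_{x^\sharp}-Tw_n=\sum_l(H^{-1}b)_l(\hat k_l-k_l)+\sum_l(H^{-1}b-G^{-1}b)_l\,k_l.$$
The first sum has norm at most $Cn^{9/2}\xi$. The second has norm at most $Cn^{13/2}\xi$, because $k_l\ge0$ and $\sum_lk_l\le1$. $\square$

**Theorem 5.3.2.** *In the setting of Section 5.1, suppose that*
$$d\ge n^{32/\gamma},\qquad\eta\ge n^{16}\Big(\frac1d+\epsilon d\Big).$$
*Then, with high probability, Adagrad converges to an interpolant $x_\infty$. In probability,*
$$n^\gamma\|F_{x_\infty}-f+\lambda U_n\|\to0\qquad\text{and}\qquad(\rho n)^\gamma\|F_{x_\infty}-f\|\to c_\gamma\|K^{-1}f\|.$$

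*Proof.* After the zero columns are deleted, the data are rebounding by Fact 3.1.2 and Lemma 5.3.1. The same two results give $M\le2/d$ and $\kappa\le2n^3$.

For $t>0$ we have $\mathbb P(0<A_{ij}<t)\le2\rho^2t$. By a union bound, every positive entry of $A$ is at least $1/(n^2d)$ with high probability. Then $\min_jq_j\ge1/(2n^2)$, so $B\le Cn^2(1/d+\sqrt\epsilon)$.

Put $Y=1/d+\epsilon d$. Then $B\le Cn^2Y$ and $dB^2\le Cn^4Y$. Thus $\eta\ge4\kappa B$, and Theorem 4.2.1 and Lemma 5.3.1 give
$$\|F_{x_\infty}-F_{x^\sharp}\|\le2d\,\|x_\infty-x^\sharp\|_\infty\le Cn^{21/2}\,n^4\,n^{-16}=Cn^{-3/2}.$$
Lemmas 5.3.1 and 5.2.3 now give the first limit, and Lemma 5.1.2 gives the second. $\square$

When $\epsilon=0$, the hypothesis on $\eta$ holds for every fixed step size once $n$ is large. The leading error then depends on neither $\eta$ nor $d$. It equals the error made by taking the exact representation $f=T(S\lambda)$ and deleting the unseen spikes.

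## 5.4 Narrow Spikes Hurt Gradient Descent

Let $x^{gd}$ be the minimum $\ell_2$-norm solution. A tall, narrow spike at a sample point fits that point at little $\ell_2$ cost, while predicting almost nothing elsewhere. As $d$ grows, such spikes take over.

**Theorem 5.4.1.** *In the setting of Section 5.1, let $d\ge n^{32/\gamma}$.*

*(a) If $\gamma=1$, then with high probability $\|F_{x^{gd}}-f\|\ge c\min\{1,(\log d)/n\}$.*

*(b) Suppose that $\gamma<1$ and $d/n^{2/(1-\gamma)}\to\infty$, or that $\gamma=1$ and $(\log d)/n\to\infty$. Then $\|F_{x^{gd}}\|_{L^1}\to0$ in probability.*

*Proof.* Call a spike *narrow* if $\alpha\le n^{-3}/2$. Let $t_0=(n/d)^{1/(1+\gamma)}$, and consider the dyadic numbers $t\in[t_0,n^{-3}/2]$.

A spike with $t/2<\alpha\le t$ and $|\zeta-r_i|\le t/4$ has $\phi_\theta(r_i)\ge1/(2t)$. The expected number of such spikes is at least $cdt^{1+\gamma}\ge cnt/t_0$. By Chernoff's bound, summed over $i$ and $t$, all these counts are at least half their means with high probability.

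A narrow column has at most one nonzero entry. Hence, for all $\beta\in\mathbb R^n$,
$$\frac1d\sum_{j\ {\rm narrow}}(A_j^\top\beta)^2\ge N\|\beta\|^2,\qquad N:=c\sum_tt^{\gamma-1}. \tag{5.6}$$
Here $N\ge c\log d$ if $\gamma=1$, and $N\ge c(d/n)^{(1-\gamma)/(1+\gamma)}$ if $\gamma<1$.

Write $\langle w,w'\rangle_d=d^{-1}\sum_jw_jw'_j$. Let $w=d\,x^{gd}=A^\top\beta$, where $AA^\top\beta/d=b$. By (5.6), $\|w\|_d^2=b^\top\beta\ge N\|\beta\|^2$. Thus $\|\beta\|\le\|b\|/N$, and
$$\|F_{x^{gd}}\|_{L^1}\le\|x^{gd}\|_1\le\|w\|_d\le C\sqrt{n/N}.$$
This proves (b).

For (a), let $w_j^*=S\lambda(\theta_j)$ and $\Lambda=\int f\lambda\,dr=\int(S\lambda)^2d\mu>0$. By (5.5) and the Markov and Chebyshev inequalities, with high probability
$$\|Aw^*/d-b\|\le n^{-8},\qquad\big|\|w^*\|_d^2-\Lambda\big|\le n^{-8},$$
and at most a fraction $n^{-2}$ of the spikes are narrow. Then
$$\int F_{x^{gd}}\lambda\,dr=\langle w,w^*\rangle_d=\beta^\top Aw^*/d=b^\top\beta+O(n^{-7}).$$
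Since $\|w\|_d^2=b^\top\beta$, it follows that
$$\int(f-F_{x^{gd}})\lambda\,dr=\Lambda-b^\top\beta+O(n^{-7})=\|w^*-w\|_d^2+O(n^{-7}). \tag{5.7}$$

If $b^\top\beta\le\Lambda/2$, then (5.7) is at least a positive constant. Otherwise $\|\beta\|\ge c/\sqrt n$. By (5.6), the narrow coordinates of $w$ then have squared $\|\cdot\|_d$-norm at least $cN/n$, while those of $w^*$ have squared norm at most $Cn^{-2}$. So (5.7) is at least $cN/n$. Applying Cauchy–Schwarz to its left side proves (a). $\square$

Under the hypotheses of Theorem 5.3.2 with $\gamma=1$, the error of GD thus exceeds that of Adagrad by a factor of at least $c\min\{n,\log d\}$. For $\gamma<1$, polynomially many spikes make GD inconsistent, while Adagrad converges at rate $n^{-\gamma}$.

# Chapter 6: Comparison with the Experimental Results

The experiments in [14] use a line on an interval, with $d=2000$. They lie outside the hypotheses of Theorem 5.3.2, so this comparison is heuristic. We ran no new experiments.

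Away from the boundary, $K$ fixes affine functions, so we take $\|K^{-1}f\|\approx\|f\|$. The reported relative residuals are computed on $2n$ points, half of which are training points. This divides the error by $\sqrt2$, and the predicted value is
$$\frac{c_1}{\sqrt2\,\rho n}\approx\frac{4.78}n.$$

| $n$ | Predicted | $\eta=0.001$ | $\eta=0.01$ | $\eta=0.1$ | $\eta=1$ | Minimum $\ell_2$ |
|---|---|---|---|---|---|---|
| 40 | 0.119 | 0.103 | 0.115 | 0.104 | 0.330 | 0.233–0.260 |
| 80 | 0.060 | 0.055 | 0.056 | 0.218 | 0.110 | 0.107–0.173 |
| 100 | 0.048 | 0.051 | 0.044 | 0.074 | 0.057 | 0.074–0.110 |

*Table 6.1: The prediction, the Adagrad residuals at four step sizes, and the range of minimum $\ell_2$-norm residuals, from Tables 6.4–6.6 of [14].*

At the two smaller step sizes, all six values are within 15% of the prediction, with no fitted parameter. At the two larger ones the values are erratic, and several lie well above it. Our results do not explain those entries.

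One possible cause is the damping term, whose value is not reported for these runs. If $\epsilon$ is already added at the first step, then the second step misses the origin by about $\eta\epsilon/(2z_j^2)$ in coordinates with $z_j^2\gg\epsilon$. This displacement grows with $\eta$ and is largest for spikes that barely touch the sample.

# Chapter 7: Conclusion

For rebounding data, which include nonnegative full-row-rank matrices with positive labels, the output of update (3.1) tends to an explicit weighted minimum-norm solution as the step size grows. For almost all other data, the iterates after the first become unbounded in this limit. In periodic spike interpolation, with enough spikes and large enough steps, we found the exact leading error of Adagrad and showed that it is of smaller order than that of GD.

Several questions remain. We expect the error formula to hold with far fewer than $n^{32/\gamma}$ spikes. On an interval, the boundary may change the constant or add logarithmic factors. For data that are not rebounding, Theorem 4.3.1 concerns only the trajectory, and the large-step behaviour of the limit itself is still unknown.

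# References

[1] P. L. Bartlett, A. Montanari, and A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 30, 2021.

[2] M. Celentano, T. Misiakiewicz, and A. Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.

[3] A. R. De Pierro. A modified expectation maximization algorithm for penalized likelihood estimation in emission tomography. *IEEE Transactions on Medical Imaging*, 14, 1995.

[4] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

[5] H. Erdoğan and J. A. Fessler. Ordered subsets algorithms for transmission tomography. *Physics in Medicine and Biology*, 44, 1999.

[6] R. Ghane, D. Akhtiamov, and B. Hassibi. Dual space preconditioning for gradient descent in the overparameterized regime. arXiv:2603.10485, 2026.

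[7] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.

[8] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

[9] M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

[10] D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. *Advances in Neural Information Processing Systems*, 13, 2001.

[11] F. J. Narcowich, J. D. Ward, and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation*, 74, 2005.

[12] R. Pyke. Spacings. *Journal of the Royal Statistical Society B*, 27, 1965.

[13] Q. Qian and X. Qian. The implicit bias of AdaGrad on separable data. *NeurIPS*, 2019.

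[14] A. Rambidis. *Algorithmic Behaviours of Adagrad in Underdetermined Linear Regression*. Master's thesis, University of Waterloo, 2023.

[15] V. Shah, S. Basu, A. Kyrillidis, and S. Sanghavi. On generalization of adaptive methods for over-parameterized linear regression. arXiv:2011.14066, 2020.

[16] C. Traoré and E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. *Operations Research Letters*, 49, 2021.

[17] S. Vaswani, R. Babanezhad, J. Gallego-Posada, A. Mishkin, S. Lacoste-Julien, and N. Le Roux. To each optimizer a norm, to each norm its generalization. arXiv:2006.06821, 2020.

[18] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

[19] A. C. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.
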